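# LARGE SAMPLE COVARIANCE MATRICES FROM GENERAL STATIONARY TIME SERIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Take $n$ independent records of length $p$ from a strictly stationary time series with finite variance, where $p/n\to c\in(0,\infty)$. We prove that the limiting spectral distribution of the sample covariance matrix is given by the Marčenko-Pastur equation whenever the sample autocovariances of one path are consistent uniformly in the lag. For ergodic series with a bounded spectral density we find a necessary and sufficient condition: a stretch of $p$ observations must be echoed along the path with frequency $o(1/p)$. In this class no other compactly supported limit can occur. Mixing, in the sense of ergodic theory, is not sufficient. We construct a mixing white noise that has no limiting spectral distribution, and a weakly mixing white noise that violates the Marčenko-Pastur law along every sequence of dimensions.

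*Key words and phrases:* Limiting spectral distribution, Marčenko-Pastur equation, mixing, rank one flows, sample autocovariances, sample covariance matrices, stationary time series.

## 1. Introduction

Let $\{y_t,\ t\in\mathbb Z\}$ be a strictly stationary sequence of complex random variables with $\mathbf E|y_0|^2<\infty$. Let $\mathbf X_1,\ldots,\mathbf X_n$ be independent copies of $(y_1,\ldots,y_p)^T$, and put
$$\mathbf B_n=\frac1n\sum_{k=1}^n\mathbf X_k\mathbf X_k^*.$$
We study the empirical spectral distribution (ESD) $F^{\mathbf B_n}$ when $p/n\to c\in(0,\infty)$. With $e(\theta)=\exp(2\pi i\theta)$, the spectral measure $\mu$ of the series is defined by
$$\gamma(h)=\mathbf E\,y_{t+h}\bar y_t=\int_0^1e(h\theta)\,d\mu(\theta).$$
No centering is needed, since a nonzero mean only gives $\mu$ an atom. Let $g$ be the density of the absolutely continuous part of $\mu$, and let $H$ be the distribution of $g(\theta)$ for $\theta$ uniform on $[0,1]$. The expected limiting spectral distribution (LSD) is the law $F_{c,H}$ of Marčenko and Pastur (1967) and Silverstein (1995), whose Stieltjes transform solves
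$$m=\int\frac{dH(x)}{x(1-c-czm)-z}.\tag{1.1}$$
For a white noise (mean 0, variance 1, uncorrelated), $F_{c,H}$ is the Marčenko-Pastur (MP) law.

Bai and Zhou (2008) asked how far independence within the columns can be given up. They derived (1.1) from the concentration of quadratic forms, and verified this for causal linear series with absolutely summable coefficients and four moments. Their condition is now the standard one. See Yaskov (2016) and Xie (2026) for converses in terms of projected samples, and Ma and Misiakiewicz (2026) for local laws. The application to time series was extended by Pfaffel and Schlemm (2011), Yao (2012), Banna and Merlevède (2015), Banna, Merlevède and Peligrad (2015) and Yaskov (2018). Merlevède and Peligrad (2016) reached all regular series, for which the remote past is of no help in predicting the series and its lagged products.

These results leave open which stationary series obey (1.1). Not all ergodic ones do. If $\alpha$ is irrational and $\omega_1,\omega_2$ are independent and uniform, then $y_t=e(\alpha t^2+\omega_1t+\omega_2)$ is an ergodic white noise. It leads to the random Vandermonde matrices of Ryan and Debbah (2009), which do not follow the MP law.

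We show that the answer can be read from the sample autocovariances of a single path,
$$\hat\gamma_p(h)=\frac1p\sum_{t=1}^py_{t+h}\bar y_t .$$
In the first two theorems $n$ may run through any infinite set of integers, and all limits are taken along that set.

**Theorem 1.1.** *Let $\{y_t\}$ be strictly stationary with finite variance, and let $p/n\to c\in(0,\infty)$. Assume that, for every positive integer $M$,*
$$\max_{0\le h\le Mp}|\hat\gamma_p(h)-\gamma(h)|\to0\quad\text{in probability}.\tag{1.2}$$
*Then, with probability 1, $F^{\mathbf B_n}$ converges weakly to $F_{c,H}$.*

**Remark 1.1.** Condition (1.2) holds if the ordinary correlogram is uniformly consistent, that is, if
$$\max_{0\le h<N}\Big|\frac1N\sum_{t=1}^{N-h}\big(y_{t+h}\bar y_t-\gamma(h)\big)\Big|\to0\quad\text{in probability as }N\to\infty .$$
To see this, take $N=(M+2)p$ and subtract the sums formed from $y_1,\ldots,y_N$ and from $y_{p+1},\ldots,y_N$. Uniform consistency is a classical subject; see Hannan (1974). The theorem needs no rate, no higher moment and no assumption on $\mu$.

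Call $h\ge1$ an *$\varepsilon$-echo* if $|\hat\gamma_p(h)|>\varepsilon$. The next theorem says exactly how many echoes (1.1) tolerates. Write $\mathbf x=p^{-1/2}(y_1,\ldots,y_p)^T$, and let $\mathbf x'$ be an independent copy of $\mathbf x$.

**Theorem 1.2.** *Let $\{y_t\}$ be strictly stationary and ergodic, with $d\mu=g\,d\theta$ and $g$ bounded. Let $p/n\to c\in(0,\infty)$. The following are equivalent.*

1. *With probability 1, $F^{\mathbf B_n}$ converges weakly to $F_{c,H}$.*
2. *For some constant $C$, the proportion of eigenvalues of $\mathbf B_n$ above $C$ tends to 0 in probability.*
3. *There are integers $N=N(n)$ with $N/p\to\infty$ such that, for every $\varepsilon>0$,*
$$\frac pN\,\#\{1\le h\le N:\ |\hat\gamma_p(h)|>\varepsilon\}\to0\quad\text{in probability}.$$
4. *For every $\varepsilon>0$, $\ p\,\mathbf P(|\mathbf x^*\mathbf x'|>\varepsilon\mid\mathbf x)\to0$ in probability.*

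In particular, any LSD of such a series is either $F_{c,H}$ or has unbounded support.

A stationary series is *mixing* if any event and the translate by $h$ of any other event become independent as $h\to\infty$. It is *weakly mixing* if it is ergodic and the shift has no eigenvalue other than 1. The Vandermonde example has neither property, so one might hope that mixing implies (1.1). It does not.

**Theorem 1.3.** *(a) There is a real, strictly stationary, mixing white noise with the following property. For every $c\in(0,\infty)$ and every sequence $p=p(n)$, $n=1,2,\ldots$, with $p/n\to c$, almost surely $F^{\mathbf B_n}$ has no weak limit.*

*(b) There is a strictly stationary, weakly mixing white noise, taking three real values, for which $F^{\mathbf B_n}$ does not converge to the MP law along any sequence with $p/n\to c\in(0,\infty)$.*

The positive results do not pass through the concentration of general quadratic forms. The main observation is that a path with few echoes cannot resemble a prescribed pattern at many places. By stationarity, apart from one exceptional event of probability $o(1)$, it then resembles that pattern at a given place with probability $o(1/p)$. This is enough to linearize the resolvent.

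Section 2 contains applications, including the proof of Theorem 1.3. Theorems 1.1 and 1.2 are proved in Section 3.

## 2. Applications

If $\{y_t\}$ and $\{\zeta_t\}$ are jointly stationary, the Cauchy-Schwarz inequality gives
$$\mathbf E\max_{0\le h\le Mp}|\hat\gamma^y_p(h)-\hat\gamma^\zeta_p(h)|\le(M+1)\|y_0-\zeta_0\|_2\,(\|y_0\|_2+\|\zeta_0\|_2).\tag{2.1}$$
The same bound holds for $\sup_h|\gamma^y(h)-\gamma^\zeta(h)|$.

Filtering $y$ with a transfer function $\psi\in L^2(\mu)$ gives a stationary series in the closed linear span of $\{y_t\}$, with spectral measure $|\psi|^2d\mu$. Indicator transfer functions give the absolutely continuous part $y^a$, which has spectral density $g$, and the series $y^K$ with spectral density $g\,1\{g\le K\}$. We have $y_0^K\to y_0^a$ in $L^2$ as $K\to\infty$.

### 2.1. Regular time series

We first recover the theorem of Merlevède and Peligrad (2016), whose regularity conditions imply the hypotheses below.

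**Corollary 2.1.** *Let $\{y_t\}$ be square integrable and adapted to a stationary filtration $\{\mathcal F_t\}$, with $\mathbf E(y_0\mid\mathcal F_{-\infty})=0$. Suppose that $\hat\gamma_p(h)\to\gamma(h)$ in probability for each fixed $h$. Then $F^{\mathbf B_n}\to F_{c,H}$ a.s.*

*Proof.* Let $y_0'$ be a truncation of $y_0$, and put $\zeta_0=y_0'-\mathbf E(y_0'\mid\mathcal F_{-m})$. Then $\zeta_0$ is bounded, and it is as close to $y_0$ in $L^2$ as we wish if the truncation level and $m$ are large. For $h\ge m$, the variable $\zeta_{t+h}\bar\zeta_t$ is $\mathcal F_{t+h}$-measurable and has mean 0 given $\mathcal F_{t+h-m}$. Splitting $t$ into residue classes modulo $m$ and using Azuma's inequality, we see that $\mathbf P(|\hat\gamma_p^\zeta(h)|>\varepsilon)$ is exponentially small in $p$, uniformly in $h\ge m$. A union bound and (2.1) control the lags $h\ge m$ in (1.2). The remaining lags are covered by assumption. ∎

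### 2.2. Functionals of Gaussian sequences

A Gaussian sequence with singular spectrum is determined by its remote past, but its nonlinear functionals can have $g\ne0$. Such series also obey (1.1).

**Corollary 2.2.** *Let $\{\xi_t\}$ be any stationary ergodic Gaussian sequence, and let $y_t=\Phi(\{\xi_{t+s}\}_{s\in\mathbb Z})$ have finite variance. Then $F^{\mathbf B_n}\to F_{c,H}$ a.s.*

*Proof.* Let $y^{K,d}$ be the projection of $y^K$ on the Wiener chaoses of order at most $d$. The chaoses are orthogonal and shift invariant. Hence $y^{K,d}$ has a spectral density bounded by $K$, which tends in $L^1$ to that of $y^K$ as $d\to\infty$. For this series, hypercontractivity gives $\mathbf E(|\mathbf x^*\mathbf x'|^4\mid\mathbf x)\le C_dK^2\|\mathbf x\|^4p^{-2}$, so statement 4 of Theorem 1.2 holds. Lemma 3.3 below completes the proof. ∎

### 2.3. A weakly mixing white noise

We prove Theorem 1.3(b). The example combines the Rudin-Shapiro recursion (Rudin (1959)) with spacers as in Chacon (1969). Related systems with a Lebesgue component appear in Ageev (1988).

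Define words in the letters $0,\pm1$ by $P_0=Q_0=1$ and
$$P_{k+1}=P_k\,0^{s_k}\,Q_k,\qquad Q_{k+1}=P_k\,0^{s_k}\,(-Q_k),$$
where $s_k$ is 0 for even $k$ and 1 for odd $k$. The four words $\pm P_k,\pm Q_k$ are called $k$-blocks. Their length $\ell_k$ satisfies $\ell_{k+1}=2\ell_k+s_k$. Put $d_k=\ell_k+s_k$. Every later block is a string of $k$-blocks, with at most one zero between neighbors.

The two-sided sequences whose finite subwords all occur in the words $P_k$ form a nonempty compact shift invariant set. Let the law of $\{y_t\}$ be any ergodic measure on it.

Viewed as polynomials, the blocks satisfy $|P_k|^2+|Q_k|^2=2^{k+1}$ on the unit circle. Each $(k+1)$-block contains one of $\pm P_k$ and one of $\pm Q_k$. Averaging along a path therefore gives $\gamma(h)=O(h/\ell_k)$ for all $h\ge1$ and all $k$. Thus $\gamma(h)=0$, while $\gamma(0)=\lim2^k/\ell_k>0$. After scaling, $\{y_t\}$ is a white noise.

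Apart from zeros, $P_{k+2}=P_kQ_kP_k(-Q_k)$ and $Q_{k+2}=P_kQ_k(-P_k)Q_k$. So every $(k+2)$-block contains two equal $k$-blocks at distance $d_{k+1}$. For fixed $J$ and large $k$ it follows that
$$\mathbf P(y_t=y_{t+d_{k+1}}\text{ for all }|t|\le J)\ge1/5 .$$
Let $\psi$ be an eigenfunction of modulus 1 with eigenvalue $\lambda$, and let $\psi_J=\mathbf E(\psi\mid y_t,\ |t|\le J)$. Then $|\lambda^{d_{k+1}}-1|\le10\,\mathbf E|\psi-\psi_J|$ for large $k$, and so $\lambda^{d_k}\to1$. Since $d_{k+1}-2d_k=\pm1$, we get $\lambda=1$. The series is weakly mixing.

Given $p$, take the least $k$ with $\ell_k\ge p$. A subword of length $p$ lies within two neighboring $k$-blocks and their separator. Hence $\mathbf x$ takes at most $32(\ell_k+1)\le64p$ values. With probability at least $1/2$ we then have $\mathbf P(\mathbf x'=\mathbf x\mid\mathbf x)\ge1/(128p)$. As $\|\mathbf x\|^2\to1$, statement 4 of Theorem 1.2 fails along every sequence. ∎

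### 2.4. A mixing white noise

We prove Theorem 1.3(a). We use the exponential staircase flows that Prikhod'ko (2013) introduced to obtain Lebesgue spectrum in rank one. The idea of Step 1 is his. We give the argument because the parameters must also meet the requirements of Step 2.

Let $\beta_k=2^{-k-1}$. Starting from a large $\ell_0$, and with large numbers $A_k$ to be chosen, set
$$q_k=\lfloor\beta_kA_k\rfloor,\qquad d_{k,j}=A_k\ell_k(e^{j/A_k}-1),\qquad\ell_{k+1}=d_{k,q_k}.$$
For $j<q_k$ the gaps $d_{k,j+1}-d_{k,j}$ lie in $[\ell_k,e^{\beta_k}\ell_k]$, so $\prod_k\ell_{k+1}/(q_k\ell_k)<\infty$. Cutting and stacking therefore gives a measure preserving rank one flow $\{S_\tau\}$ on a probability space, with these properties.

- There are increasing events $\Omega_k$ with $\mathbf P(\Omega_k)\to1$, and uniformly distributed height functions $u_k:\Omega_k\to[0,\ell_k)$. The flow raises $u_k$ at unit speed until it reaches $\ell_k$.
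- $\Omega_k$ is the part of $\Omega_{k+1}$ where $u_{k+1}\in[d_{k,j},d_{k,j}+\ell_k)$ for some $0\le j<q_k$. There $u_k=u_{k+1}-d_{k,j}$.
- Every element of $L^2$ is a limit of functions $\phi_k(u_k)1_{\Omega_k}$.

In Steps 1 and 2 we fix $k$, write $\beta,\ell,A,q$ without the index, and let $A\to\infty$.

**Step 1. Flat exponential sums.** We use van der Corput's formula in the following form (see Huxley (1996, Lemma 5.5.3)). Let $\psi$ and $w$ be smooth real functions on $[s',s'']$, with $\psi''$ nowhere zero. As $\lambda\to\infty$,
$$\frac1{\sqrt\lambda}\sum_{\lambda s'<j<\lambda s''}w\Big(\frac j\lambda\Big)e\Big(\lambda\psi\Big(\frac j\lambda\Big)+j\theta\Big)=e\Big(\pm\frac18\Big)\sum_\nu\frac{w(s_\nu)\,e\big(\lambda\psi(s_\nu)+\lambda(\theta-\nu)s_\nu\big)}{|\psi''(s_\nu)|^{1/2}}+o(1).\tag{2.2}$$
The sum on the right is over the integers $\nu$ for which $\psi'(s_\nu)+\theta=\nu$ has a solution. The error is uniform in $\theta$ as long as $\psi'(s')+\theta$ and $\psi'(s'')+\theta$ keep a fixed positive distance from $\mathbb Z$.

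Define
$$Q_a(\theta)=\beta^{-1/2}\sum_{a<m<ae^\beta}m^{-1/2}e(m\theta-\beta^{-1}m\log m).$$
Apply (2.2) on $[1,e^\beta]$ with $\lambda=a$, $w(s)=s^{-1/2}$, $\psi(s)=-\beta^{-1}s\log s$, and $\theta-\beta^{-1}\log a$ in place of $\theta$. The range of $\psi'$ has length exactly 1, and $w|\psi''|^{-1/2}=\beta^{1/2}$. Hence $|Q_a|\to1$ in measure as $a\to\infty$. Put $\chi(z)=\min(1,||z|-1|)$. There is a number $a_k$, depending only on $k$, such that $\int_0^1\chi(Q_a)\,d\theta\le4^{-k}$ for $a\ge a_k$. By the choice of $\ell_0$ or $A_{k-1}$, we may assume that
$$\ell_k\ge\max(a_k,8^k).$$

Now let $P_k(\xi)=q^{-1/2}\sum_{0\le j<q}e(\xi d_{k,j})$ for $\xi\in[1,2]$, and put $a=\xi\ell$. Apply (2.2) on $[0,\beta]$ with $\lambda=A$ and $\psi(s)=a(e^s-1)$. For almost every $\xi$,
$$|P_k(\xi)|=\beta^{-1/2}\Big|\sum_{a<m<ae^\beta}m^{-1/2}e\big(mA(1+\log a)-Am\log m\big)\Big|+o(1).$$
By Dirichlet's theorem we can let $A\to\infty$ so that $(A-\beta^{-1})m\log m\to0$ modulo 1 for all $m\le2\ell e^\beta$. Along this sequence, $|P_k(\xi)|=|Q_a(A+A\log a)|+o(1)$.

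The polynomial $Q_{\xi\ell}$ is constant in $\xi$ on each of finitely many intervals. On each of them $A\log\xi$ becomes equidistributed modulo 1. Thus there are arbitrarily large $A$ with
$$\int_1^2\chi(P_k(\xi))\,d\xi\le2\cdot4^{-k}.\tag{2.3}$$

**Step 2. Sample autocovariances inside a tower.** Call $\phi$ a *test function of level $i$* if it is a real Lipschitz function on $\mathbb R$, supported in $[0,\ell_i]$, with $|\phi|\le1$ and $\int\phi=0$. For $k\ge i$ we have $\phi(u_i)1_{\Omega_i}=\phi_k(u_k)1_{\Omega_k}$, where $\phi_k$ is a sum of nonoverlapping translates of $\phi$. Put
$$R_k(\tau)=\frac1{\ell_k}\int\phi_k(u)\phi_k(u+\tau)\,du,\qquad\Lambda(u,\tau)=\frac1p\sum_{t=1}^p\phi_{k+1}(u+t)\phi_{k+1}(u+t+\tau).$$
The function $R_k$ vanishes for $|\tau|\ge\ell_k$. Also $|\int_{-\infty}^\tau R_k|\le\ell_i$, because the same holds for $\phi_k$. We claim that, for all large $A$ and an absolute constant $C$,
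$$|\Lambda(u,\tau)|\le|R_k(\tau)|+C\ell_i2^{-k}\quad\text{for all }u\in\mathbb R,\ \tau\ge0,\ p\in[\tfrac12\beta\ell_{k+1},\beta\ell_{k+1}].\tag{2.4}$$

Let $W(s,v)=\sum_{j\in\mathbb Z}\phi_k(\ell s(v-j))$ for $s\in[1,e^\beta]$. This function is Lipschitz, and it is 1-periodic in $v$ with mean 0. If $A\log s=j+v$ with $j$ an integer and $0\le v<1$, then $A\ell(s-1)-d_{k,j}=\ell sv+O(1/A)$. Hence
$$\phi_{k+1}(A\ell(s-1))=W(s,A\log s)+O(1/A),\qquad1\le s\le e^{q/A}.$$
Put $s=1+(u+t)/(A\ell)$ and $\sigma=\tau/(A\ell)$. Up to $o(1)$, $\Lambda$ is $p^{-1}$ times the sum of
$$W(s,A\log s)\,W(s+\sigma,A\log(s+\sigma))$$
over those $t\le p$ for which $s\in[1,e^\beta-\sigma]$. These values of $s$ form a progression in an interval $J$.

It suffices to bound $\Lambda$ along a sequence $A\to\infty$ on which $J$ and $\sigma$ converge, $\tau\to\tau_0\in[0,\infty]$, and $p/(A\ell)\to\rho$. Here $\rho\ge\max(|J|,\beta^2/2)$. Approximate $W$ uniformly by its Fejér means in $v$. We are left with finitely many exponential sums, which have Lipschitz amplitudes in $s$ and phases
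$$A\big(m\log s+m'\log(s+\sigma)\big),\qquad m,m'\ne0.$$
The derivative of this phase in $t$ is $\ell^{-1}(m/s+m'/(s+\sigma))$.

The Kusmin-Landau inequality states that an exponential sum is $O(1/\delta)$ if the derivative of its phase is monotone and stays at distance $\delta$ from $\mathbb Z$ (Graham and Kolesnik (1991, Theorem 2.1)). Unless $m+m'=0$ and $\sigma\to0$, our derivative tends to a nonconstant rational function of $s$. It then stays away from $\mathbb Z$ outside finitely many arbitrarily short intervals, and the sum is $o(p)$. If $m+m'=0$ and $\sigma\to0$, the sum is $O(1/\sigma)=O(p/\tau)$. Therefore $\Lambda\to0$ when $\tau_0=\infty$.

When $\tau_0<\infty$, only the terms with $m+m'=0$ survive, and their phases tend to $-m\tau_0/(\ell s)$. So
$$\Lambda\to\frac1\rho\int_J\int_0^1W(s,v)\,W\Big(s,v+\frac{\tau_0}{\ell s}\Big)dv\,ds=\frac1\rho\sum_{j\ge0}\int_JR_k(\tau_0-j\ell s)\,\frac{ds}s .$$
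The term $j=0$ is at most $|R_k(\tau_0)|$ in modulus. For $j\ge1$, integration by parts bounds the integral by $2\ell_i/(j\ell)$. That integral vanishes unless $e^{-\beta}(\tau_0/\ell-1)<j<\tau_0/\ell+1$, and the sum of $1/j$ over this range is bounded by an absolute constant. Since $\beta^2\ell\ge2^{k-2}$, (2.4) follows.

**Step 3. The white noise.** For each $i$, choose a sequence of test functions whose multiples are dense among the real functions of integral 0 in $L^2[0,\ell_i]$. Choose $A_k$ so that (2.3) holds, $\ell_{k+1}$ is as large as Step 1 requires, and (2.4) holds for the first $k$ chosen functions of each level $i\le k$.

Fix a chosen $\phi$ and put $f=\phi(u_i)1_{\Omega_i}$. Since $R_{k+1}(\tau)=\ell_{k+1}^{-1}\int\Lambda(u,\tau)\,du$, we have for large $k$
$$|R_{k+1}(\tau)|\le(1+\beta_k)\big(|R_k(\tau)|+C\ell_i2^{-k}\big).$$
Iterating from an index $k$ with $\ell_k\le\tau$, where $R_k(\tau)=0$, gives
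$$\sup_{k\ge i}|R_k(\tau)|\to0\quad\text{as }\tau\to\infty.\tag{2.5}$$
Now $\mathbf E[f\cdot f\circ S_\tau]=\lim_kR_k(\tau)$, and the multiples of such $f$ are dense among the real functions of mean 0. Hence the flow is mixing.

In the same way, the autocorrelation function of $1_{\Omega_0}$ is the limit of its autocorrelations inside the towers. Its spectral measure on $\mathbb R$ is therefore the weak limit of
$$\frac{\mathbf P(\Omega_0)}{\ell_0}\,\Big|\frac{\sin\pi\ell_0\xi}{\pi\xi}\Big|^2\prod_{j<k}|P_j(\xi)|^2\,d\xi .$$
Each $P_j$ has only isolated zeros. So by (2.3) the product converges to a positive limit almost everywhere on $[1,2]$. By Fatou's lemma, the spectral measure dominates a measure with positive density there. Reducing modulo 1, we find that the series $\{1_{\Omega_0}\circ S_t\}_{t\in\mathbb Z}$ has $g>0$ almost everywhere.

Filter the absolutely continuous part of this series with the even transfer function $g^{-1/2}$. The result is a real white noise $y_t=y_0\circ S_t$. It is mixing because the flow is.

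**Step 4. Dimensions for which the MP law holds.** Let $p\in[\frac12\beta_k\ell_{k+1},\beta_k\ell_{k+1}]$ and $k\to\infty$, and fix $M$. With probability tending to 1, the path starts in $\Omega_{k+1}$ and does not reach its top before time $(M+1)p$. On that event, (2.4) gives
$$|\hat\gamma^f_p(h)|\le|R_k(h)|+C\ell_i2^{-k},\qquad0\le h\le Mp,$$
for $f$ as in Step 3. Approximate $y_0$ by a multiple of such an $f$. Then (2.5) and (2.1) control all lags in (1.2) beyond a fixed one, and the ergodic theorem controls the others. By Theorem 1.1, the MP law holds along these dimensions.

**Step 5. Dimensions for which it fails.** Let $p\in[\ell_k/4,\ell_k/2]$ and $k\to\infty$. Choose $s_0>0$ such that $\|y_0\circ S_s-y_0\|_2\le0.1$ for $|s|\le s_0$. Consider the cells $\{js_0\le u_k<(j+1)s_0\}$ with $(j+1)s_0\le\ell_k/2$. For large $k$ each has probability at least $s_0/(5p)$, and the probability of their union tends to $1/2$.

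Pick a cell uniformly, and then two independent points $\omega,\omega'$ in it. Replacing $y_0$ by an approximating function of $u_k$ changes $\mathbf x$ by $o(1)$ in $L^2$. After this replacement, $\mathbf x$ depends only on the height throughout the union of the cells. Given the height of $\omega$, the difference of the two heights has density at most $1/s_0$ on $[-s_0,s_0]$. Consequently
$$\mathbf E\|\mathbf x(\omega)-\mathbf x(\omega')\|^2\le4\,(0.1)^2+o(1).$$

Both norms tend to 1 in probability. So, for large $k$, $|\mathbf x(\omega)^*\mathbf x(\omega')|>1/2$ with probability at least $0.9$. By Markov's inequality, for a proportion at least $0.8$ of the points $\omega$ in the union, this holds for at least half of the points $\omega'$ in the same cell. Hence, with probability at least $1/3$,
$$p\,\mathbf P(|\mathbf x^*\mathbf x'|>1/2\mid\mathbf x)\ge s_0/10 .$$
By Theorem 1.2, the MP law fails along these dimensions.

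A sequence $p(n)\sim cn$ meets the intervals of both Steps 4 and 5 for all large $k$. Since $F^{\mathbf B_n}-\mathbf EF^{\mathbf B_n}\to0$ weakly a.s. (see below), almost surely $F^{\mathbf B_n}$ has no limit. ∎

## 3. Proofs of Theorems 1.1 and 1.2

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1$ for the trace norm. Three known facts are used.

First, the Stieltjes transform $m_n$ of $F^{\mathbf B_n}$ satisfies $m_n(z)-\mathbf Em_n(z)\to0$ a.s. for $\Im z>0$. This is Step 1 of the proof of Theorem 1.1 in Bai and Zhou (2008), and it uses only the independence of the columns. So it suffices to prove convergence of $F^{\mathbf B_n}$ in probability or in expectation.

Second, for $p\times n$ matrices $U$ and $V$, with $\mathcal L$ the Lévy distance,
$$\mathcal L(F^{UU^*},F^{VV^*})\le\frac{\operatorname{rank}(U-V)}p,\qquad\mathcal L^4(F^{UU^*},F^{VV^*})\le\frac2{p^2}\operatorname{tr}(UU^*+VV^*)\operatorname{tr}\big[(U-V)(U-V)^*\big].\tag{3.1}$$
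See Bai and Silverstein (2010, Theorem A.44 and Corollary A.42).

Third, $F_{c,H}$ is the free multiplicative convolution of $H$ with the MP law, and is therefore weakly continuous in $H$ (Bercovici and Voiculescu (1993)).

In the next two lemmas we assume that
$$d\mu=g\,d\theta,\quad g\le K,\quad\text{and }\hat\gamma_p(h)\to\gamma(h)\text{ in probability for each fixed }h.\tag{3.2}$$
Ergodicity is not required. The matrix $\mathbf T=\mathbf E\mathbf X_1\mathbf X_1^*$ then has norm at most $K$. The variables $\|\mathbf x\|^2$ are averages of identically distributed integrable variables, so they are uniformly integrable. Put $L=\gamma(0)+1$.

**Lemma 3.1.** *Assume (3.2) and statement 3 of Theorem 1.2. Then there are events $\mathcal G=\mathcal G_n$, determined by the path, such that $\mathbf P(\mathcal G)\to1$, $\|\mathbf x\|^2\le L$ on $\mathcal G$, and*
$$p\sup_{\|\mathbf w\|=1}\mathbf E\big[|\mathbf w^*\mathbf x|^4\,1_{\mathcal G}\big]\to0.\tag{3.3}$$

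*Proof.* Let $\mathbf x_s=p^{-1/2}(y_{s+1},\ldots,y_{s+p})^T$, so that $\mathbf x_0^*\mathbf x_h=\hat\gamma_p(h)$. Let $\mathcal G^s$ be the event that $\|\mathbf x_s\|^2\le L$ and
$$\#\{1\le h\le N:\ |\mathbf x_s^*\mathbf x_{s+h}|>\delta\}\le\delta N/p .$$
If $\delta=\delta_n\to0$ slowly enough, then $\mathcal G=\mathcal G^0$ has probability tending to 1.

Fix $\varepsilon>0$ and a unit vector $\mathbf w$. Let $I$ be the set of $s\in[1,N]$ for which $\mathcal G^s$ occurs and $|\mathbf w^*\mathbf x_s|>\varepsilon$. Select the smallest $s\in I$, discard all later $s'$ with $|\mathbf x_s^*\mathbf x_{s'}|>\delta$, and repeat with the remaining elements. The selected set $I'$ satisfies $|I|\le(1+\delta N/p)|I'|$.

The Gram matrix of $\{\mathbf x_s:s\in I'\}$ has diagonal entries at most $L$ and other entries at most $\delta$ in modulus. Thus
$$\varepsilon^2|I'|\le\sum_{s\in I'}|\mathbf w^*\mathbf x_s|^2\le L+\delta|I'| .$$
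Once $\delta\le\varepsilon^2/2$, this gives $|I'|\le2L/\varepsilon^2$. By stationarity, $\mathbf E|I|=N\,\mathbf P(\mathcal G,\ |\mathbf w^*\mathbf x|>\varepsilon)$. Hence
$$p\,\mathbf P(\mathcal G,\ |\mathbf w^*\mathbf x|>\varepsilon)\le\frac{2L}{\varepsilon^2}\Big(\frac pN+\delta\Big)\to0$$
uniformly in $\mathbf w$. Since $p\,\mathbf E|\mathbf w^*\mathbf x|^2\le K$, the left side of (3.3) is at most $K\varepsilon^2+o(1)$. ∎

The next lemma is a resolvent computation. It uses the leave-one-out identity as in Bai and Zhou (2008), and a matrix fixed point argument of the kind used for deterministic equivalents; see Louart and Couillet (2018).

**Lemma 3.2.** *Assume (3.2), and suppose that there are events as in Lemma 3.1. Then $F^{\mathbf B_n}\to F_{c,H}$ a.s.*

*Proof.* Extend the columns to independent paths. Let $\mathbf r_k=n^{-1/2}\mathbf X_k$ if $\mathcal G$ occurs for the $k$th path, and $\mathbf r_k=0$ otherwise. By (3.1), it suffices to treat $\mathbf B=\sum_k\mathbf r_k\mathbf r_k^*$. With $\mathbf r=\mathbf r_1$ and a constant $L'$, we have
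$$\|\mathbf r\|^2\le L',\qquad n\mathbf E\mathbf r\mathbf r^*\le\mathbf T,\qquad\|\mathbf T-n\mathbf E\mathbf r\mathbf r^*\|_1=o(n),\qquad\eta_n:=n\sup_{\|\mathbf w\|=1}\mathbf E|\mathbf w^*\mathbf r|^4\to0 .$$
The third relation comes from uniform integrability. Below, $o(n)$ also denotes a matrix of trace norm $o(n)$.

Fix $t>0$ with $t^2\ge2KL'$. For nonnegative definite $A$, define
$$\Sigma(A)=n\,\mathbf E\frac{\mathbf r\mathbf r^*}{1+\mathbf r^*A\mathbf r},\qquad\Psi(A)=(\Sigma(A)+t\mathbf I)^{-1}.$$
We have $\|\Sigma(A)-\Sigma(A')\|_1\le nL'\,\mathbf E|\mathbf r^*(A-A')\mathbf r|\le KL'\|A-A'\|_1$. Therefore
$$\|\Psi(A)-\Psi(A')\|_1\le\tfrac12\|A-A'\|_1.\tag{3.4}$$
We exhibit two approximate fixed points of $\Psi$.

**Step 1. The expected resolvent.** Let $G=(\mathbf B+t\mathbf I)^{-1}$. Subscripts indicate omitted columns, and $\bar G=\mathbf EG_1$. For a fixed vector $\mathbf w$, the Efron-Stein inequality and the Sherman-Morrison formula give
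$$\operatorname{Var}(\mathbf w^*G_1\mathbf w)\le\sum_{k\ge2}\mathbf E|\mathbf w^*(G_1-G_{1k})\mathbf w|^2\le\sum_{k\ge2}\mathbf E|\mathbf w^*G_{1k}\mathbf r_k|^4\le t^{-4}\|\mathbf w\|^4\eta_n .$$
As $\mathbf r$ is bounded and independent of $G_1$, it follows that $\mathbf E|\mathbf r^*(G_1-\bar G)\mathbf r|\to0$. Hence
$$\mathbf I-t\,\mathbf EG=\mathbf E\,\mathbf BG=n\,\mathbf E\frac{\mathbf r\mathbf r^*G_1}{1+\mathbf r^*G_1\mathbf r}=\Sigma(\bar G)\bar G+o(n).$$
Also $\|\mathbf EG-\bar G\|_1\le1/t$. So $(\Sigma(\bar G)+t\mathbf I)\bar G=\mathbf I+o(n)$, which gives $\bar G=\Psi(\bar G)+o(n)$.

**Step 2. A Toeplitz matrix.** Let $\mathbf v(\theta)=(e(\theta),\ldots,e(p\theta))^T$ and $\mathbf T(\psi)=\int_0^1\psi\,\mathbf v\mathbf v^*d\theta$, so that $\mathbf T=\mathbf T(g)$. Then $\|\mathbf T(\psi)\|\le\sup|\psi|$ and $\|\mathbf T(\psi)\|_1\le p\int|\psi|$. For bounded $\psi$ and $\psi'$,
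$$\mathbf T(\psi)\mathbf T(\psi')=\mathbf T(\psi\psi')+o(n),\qquad\mathbf x^*\mathbf T(\psi)\mathbf x\to\int_0^1\psi g\,d\theta\quad\text{in probability}.\tag{3.5}$$
For trigonometric polynomials, the error in the first relation has bounded rank and norm, and the second relation follows from (3.2). The general case follows by passing to Fejér means, since $\mathbf E|\mathbf x^*\mathbf T(\psi)\mathbf x|\le K\int|\psi|$.

Let $m$ be the Stieltjes transform of $F_{c,H}$ at $-t$, and put $b=1-c+ctm$. Then $b/t$ is the Stieltjes transform at $-t$ of the probability measure $(1-c)\delta_0+cF_{c,H}$, so $0<b\le1$. By (1.1),
$$m=\int_0^1\frac{d\theta}{bg+t},\qquad c\int_0^1\frac{g\,d\theta}{bg+t}=\frac{c(1-tm)}b=\frac1b-1 .$$
Let $D=\mathbf T(1/(bg+t))$. By (3.5), $(1+\mathbf r^*D\mathbf r)^{-1}\to b$ in probability, and so $\Sigma(D)=b\mathbf T+o(n)$. The first relation in (3.5) now gives $(\Sigma(D)+t\mathbf I)D=\mathbf I+o(n)$. Thus $D=\Psi(D)+o(n)$.

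By (3.4), $\|\bar G-D\|_1=o(n)$. Since $p^{-1}\operatorname{tr}D=m$, we get $p^{-1}\mathbf E\operatorname{tr}G\to m$ for every large $t$. The measures $\mathbf EF^{\mathbf B}$ are tight, and these values of the Stieltjes transform determine their limit. ∎

**Proof of Theorem 1.2.** The ergodic theorem gives (3.2). So 3 implies 1 by the two lemmas. Since $F_{c,H}$ is supported in $[0,K(1+\sqrt c)^2]$, 1 implies 2.

*2 implies 4.* Let $\Gamma=(p^{-1}\mathbf X_j^*\mathbf X_k)_{j,k\le n}$. By 2, there is a constant $C'$ such that the spectral projection $\Pi$ of $\Gamma$ on $(C',\infty)$ has expected rank $o(n)$. By exchangeability, $\Pi_{11}\to0$ in probability. The variable $(\Gamma^2)_{11}=\Gamma_{11}^2+\sum_{j>1}|\Gamma_{1j}|^2$ is tight, because the sum has mean at most $nK\gamma(0)/p$. Therefore
$$(\Gamma\Pi)_{11}\le\big((\Gamma^2)_{11}\Pi_{11}\big)^{1/2}\to0\quad\text{in probability}.$$

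From $0\le\Gamma\Pi\le\Gamma$ we get $|(\Gamma\Pi)_{1j}|^2\le(\Gamma\Pi)_{11}\Gamma_{jj}$. The first row of $\Gamma(\mathbf I-\Pi)$ has norm at most $C'$. So, with probability tending to 1,
$$\#\{j>1:\ |\Gamma_{1j}|>\varepsilon,\ \Gamma_{jj}\le L\}\le4C'^2/\varepsilon^2 .$$
Given the first column, this count is binomial with $n-1$ trials. If the mean of such a variable is at least a fixed positive number, then by Poisson approximation it exceeds any fixed level with probability bounded away from 0. Its conditional mean must therefore tend to 0 in probability. That is,
$$p\,\mathbf P(|\mathbf x^*\mathbf x'|>\varepsilon,\ \|\mathbf x'\|^2\le L\mid\mathbf x)\to0\quad\text{in probability}.$$
Finally, conditioning on $\mathbf x'$ and using uniform integrability,
$$p\,\mathbf P(|\mathbf x^*\mathbf x'|>\varepsilon,\ \|\mathbf x'\|^2>L)\le K\varepsilon^{-2}\,\mathbf E\big[\|\mathbf x'\|^21\{\|\mathbf x'\|^2>L\}\big]\to0 .$$

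*4 implies 3.* Fix $p$. By the ergodic theorem, almost surely the empirical distribution of $\mathbf x_1,\ldots,\mathbf x_N$ converges weakly to the law of $\mathbf x'$. Applying the portmanteau theorem to a closed set, we get
$$\limsup_{N\to\infty}\frac1N\#\{1\le h\le N:\ |\hat\gamma_p(h)|\ge\varepsilon\}\le\mathbf P(|\mathbf x^*\mathbf x'|\ge\varepsilon\mid\mathbf x)\quad\text{a.s.}$$
Choose $N=N(n)\ge np$ so large that, with probability at least $1-1/n$, the average on the left exceeds the right side by at most $1/(np)$ for each of $\varepsilon=1,1/2,\ldots,1/n$. Then 3 follows from 4. ∎

It remains to remove the restrictions on the spectral measure.

**Lemma 3.3.** *Let $y^{(j)}$ be jointly stationary with $y$, and let $y_0^{(j)}\to y_0^a$ in $L^2$. Suppose that the ESD built from $y^{(j)}$ converges to $F_{c,H_j}$ for each $j$, and that $H_j\to H$ weakly. Then $F^{\mathbf B_n}\to F_{c,H}$ a.s.*

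*Proof.* The second inequality in (3.1) and the continuity of $F_{c,H}$ give the conclusion for $y^a$. Let $\mathbf X^s$ be a column formed from $y-y^a$, whose spectral measure $\mu_s$ is singular. Given $\varepsilon>0$, choose a continuous function $\psi$ on the circle with
$$0\le\psi\le1,\qquad\int\psi\,d\theta\le\varepsilon,\qquad\int(1-\psi)\,d\mu_s\le\varepsilon .$$
Let $\Pi$ be the spectral projection of $\mathbf T(\psi)$ on $[1/2,1]$. Its rank is at most $2\varepsilon p$, and $\mathbf I-\Pi\le2\mathbf T(1-\psi)$. By Fejér's theorem,
$$\frac1p\mathbf E\|(\mathbf I-\Pi)\mathbf X^s\|^2\le2\int(1-\psi)\,d\mu_s+o(1)\le2\varepsilon+o(1).$$
Remove the vectors $\Pi\mathbf X^s$ by the first inequality in (3.1), and the vectors $(\mathbf I-\Pi)\mathbf X^s$ by the second. Then let $\varepsilon\to0$. ∎

**Proof of Theorem 1.1.** Consider a finite moving average of $y$. Its sample autocovariance at lag $h$ is a fixed linear combination of time translates of the sample autocovariances of $y$ at nearby lags, conjugated when such a lag is negative. So (1.2) holds for every finite moving average. By (2.1) it passes to limits in $L^2$, and in particular to $y^K$. Thus $y^K$ satisfies (3.2).

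Choose integers $M_n\to\infty$ so slowly that (1.2) still holds for $y^K$ with $M=M_n$, and put $N=M_np$. With probability tending to 1, every $\varepsilon$-echo $h\le N$ of $y^K$ has true autocovariance larger than $\varepsilon/2$ in modulus. By the Riemann-Lebesgue lemma there are only finitely many such $h$. As $p/N\to0$, statement 3 of Theorem 1.2 holds for $y^K$.

Lemmas 3.1 and 3.2 now give the theorem for $y^K$. Letting $K\to\infty$ in Lemma 3.3 gives it for $y$. ∎
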